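# Wedge cuts for random single row corner relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the one-row relaxation of a simplex tableau in which a single non-basic variable is kept integral. Fukasawa, Poirrier and Xavier showed that its facets come from a sequence of wedges, and bounded its split rank in terms of the length of that sequence. We determine both quantities as $D\to\infty$, when the two coefficients of the row are independent, uniformly random multiples of $1/D$ in $[0,1)$. With high probability, the number of wedge cuts is $(12\ln 2/\pi^2+o(1))\ln D$, which matches the average length of the Euclidean algorithm. The split rank, on the other hand, is $\log_\gamma\ln\ln D+O(1)$, where $\gamma$ is the golden ratio. More precisely, the expected number of wedge cuts with split rank above $r$ is $O(e^{-c\gamma^r}\ln D)$. For $1\le r\le\log_\gamma\ln\ln D-9$, this is optimal up to the value of the constant $c>0$. In particular, the average wedge cut has bounded split rank. We also show that trivial lifting does not change the rank.

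**Keywords** Integer programming · Cutting planes · Split rank · Continued fractions

**Mathematics Subject Classification** 90C11 · 90C57 · 11K50

## 1 Introduction

Mixed-integer rounding (MIR) is the usual way of turning one row of a simplex tableau into a cutting plane. It has been known since the work of Gomory [13] that a single row implies many other inequalities. Some of them, such as the two-step and $n$-step MIR inequalities [9,18], are obtained by rounding repeatedly. A small model in which this already happens is

$$P_I=\left\{(x,s)\in\mathbb Z^2\times\mathbb R^3_+ : x_1=\phi+\rho s_1+s_2-s_3,\ x_2=s_1\right\},\tag{1}$$

where $\phi$ and $\rho$ are rational. Its convex hull was described by Agra and Constantino [1], and the two-row form (1) is due to Conforti et al. [5].

Fukasawa, Poirrier and Xavier [12] gave a geometric algorithm that lists the nontrivial facets of $\operatorname{conv}(P_I)$. Apart from at most one split cut, they are intersection cuts from wedges. These authors proved that the $j$th wedge cut has split rank at most $j$. They concluded that the split rank of $\operatorname{conv}(P_I)$ is less than the total number of vertices of two knapsack hulls. If $D$ is a common denominator of $\phi$ and $\rho$, that number is $O(\ln D)$.

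In this paper, we ask what happens on a typical row. How many wedge cuts are there, and how many rounds of split cuts are needed to obtain them? Since only the fractional parts of the data matter, we let $\phi$ and $\rho$ be independent and uniform in $\{0,\frac1D,\dots,\frac{D-1}D\}$. We say that an event holds *with high probability* if its probability tends to one as $D\to\infty$. Let $k$ be the number of nontrivial facets of $\operatorname{conv}(P_I)$, let $N_r$ be the number of those with split rank greater than $r$, and let

$$\vartheta=\frac{12\ln2}{\pi^2}\approx0.843,\qquad\gamma=\frac{1+\sqrt5}2 .$$

We prove the following.

1. With high probability, $k=(\vartheta+o(1))\ln D$. The constant is the one found by Heilbronn [15] for the Euclidean algorithm.
2. For all $r\ge0$, we have $\mathbb E\,N_{r+20}=O(2^{-\gamma^r/2}\ln D)$. This holds even if $\rho$ is fixed and only $\phi$ is random.
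3. With high probability, $N_r\ge e^{-41\gamma^r}\ln D$ for all $1\le r\le\log_\gamma\ln\ln D-9$.

It follows that the split rank of $\operatorname{conv}(P_I)$ is $\log_\gamma\ln\ln D+O(1)$ with high probability. On almost all rows, the bound of [12] therefore exceeds the true rank by two exponentials, although the true rank is unbounded. We have not optimized the numerical constants, and the lower bound only applies to extremely large $D$.

Upper bounds on the number of vertices of integer hulls go back to Hayes and Larman [14] and Cook et al. [6]. Bárány and Matoušek [2] estimated the expected number up to constant factors, for a randomly rotated and translated lattice. In our setting, the mean over $\phi$ can be computed exactly. It is a sum of minima of $\|q\rho\|$, whose growth for almost every real $\rho$ was found by Shatskov [19].

Regarding split rank, Cook et al. [7] showed that it can be infinite with two integer variables. Dey and Louveaux [11] proved that, in the continuous two-row model, this occurs for only one type of facet. For pure integer polyhedra, the rank is at most two in the plane [3], and Bhardwaj and Narayanan [4] recently bounded it by a polynomial in the input size in any dimension. Probabilistic studies of two-row cuts, such as [10], compare the strength of cut families. We are not aware of earlier work on the distribution of their split rank.

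In Sect. 2, we restate the algorithm of [12] and derive some of its properties. In Sect. 3, we count the wedge cuts. In Sect. 4, we show that a wedge cut can have large rank only if the row has a very accurate near-solution with $s_1<0$, and we bound how often this occurs. In Sect. 5, we prove the matching lower bound. Finally, in Sect. 6, we extend the rank results to lifted cuts.

## 2 The sequence of wedge cuts

Throughout, $\phi,\rho\in[0,1)$ are multiples of $1/D$, with $D\ge2$. Let $Q^0$ be the linear relaxation of $P_I$, and let $Q^{r+1}$ be the split closure of $Q^r$. These sets are polyhedra [7]. The *split rank* of an inequality is the least $r$ such that it is valid for $Q^r$. The split rank of $\operatorname{conv}(P_I)$ is the largest rank of a facet. If $\phi=0$, then $Q^0=\operatorname{conv}(P_I)$ and $k=0$, so we assume $\phi>0$ in this section.

For $x\in\mathbb R^2$, let

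$$t(x)=x_2,\qquad\bar u(x)=x_1-\rho x_2,\qquad u(x)=\bar u(x)-\phi .$$

On $Q^0$ we have $t(x)=s_1$ and $u(x)=s_2-s_3$, so a point of $Q^0$ is determined by $s$. The *lift* of an integer point $x$ with $t(x)\ge0$ is the point of $P_I$ with $s=(t(x),u(x)^+,u(x)^-)$, where $u^\pm=\max\{\pm u,0\}$. The two knapsack sets of [12] are

$$K_2=\{x\in\mathbb Z^2:t(x)\ge0,\ u(x)\ge0\},\qquad K_3=\{x\in\mathbb Z^2:t(x)\ge0,\ u(x)\le0\}.$$

Their convex hulls have $k_2$ and $k_3$ vertices, respectively.

For $d\in\mathbb Z^2$, let $\delta(d)=|\bar u(d)|$. If $\delta(d)>0$, let $\epsilon(d)$ be the sign of $\bar u(d)$, and define

$$\pi_d(z)=\delta(d)\,t(z)-\epsilon(d)\,t(d)\,\bar u(z)=\epsilon(d)(d_1z_2-d_2z_1).\tag{2}$$

This linear form has integer coefficients and vanishes at $d$. Let $(\sigma_d,\sigma'_d)$ be $(s_2,s_3)$ if $\epsilon(d)=+1$, and $(s_3,s_2)$ otherwise. Then $\sigma_d-\sigma'_d=\epsilon(d)u(x)$ on $Q^0$. All the inequalities that we need have the form

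$$W(p,d,\kappa):\qquad\sigma_d\ge\kappa\,\bigl(1-\pi_d(x-p)\bigr),$$

with $p\in\mathbb Z^2$ and $\kappa\ge0$. On $Q^0$, such an inequality becomes weaker when $\kappa$ decreases. It does not change when $p$ is shifted by $d$.

Algorithm 12 of [12] changes coordinates after each iteration. In the original coordinates, it starts with $x_-=(0,0)$ and $x_+=(1,0)$, and its $j$th step is as follows.

1. Let $d^j$ be the unique integer vector with $\det(x_+-x_-,d^j)=1$ and $u(x_-+d^j)\le0<u(x_++d^j)$. If $\delta(d^j)=0$, stop.
2. Let $\epsilon=\epsilon(d^j)$, $v^j=x_\epsilon$, $w^j=x_{-\epsilon}$ and $y_j=|u(v^j)|$. Replace $x_{-\epsilon}$ by $w^j+\lambda d^j$, where $\lambda\ge1$ is the largest integer with $\epsilon\,u(w^j+\lambda d^j)\le0$. If $u$ vanishes at the new point, stop.

A step that reaches the second instruction is a *wedge step*. Its *pivot* is $v^j$, and its *wedge cut* is $W(v^j,d^j,y_j)$. By construction,

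$$\pi_{d^j}(w^j-v^j)=1\qquad\text{and}\qquad\delta(d^j)\le|u(w^j)|.\tag{3}$$

Thus the wedge cut is tight at the lifts of $v^j$, $w^j$ and $w^j+d^j$. This identifies it with the intersection cut from the $j$th wedge of [12].

**Proposition 1** [12, Sect. 3] *The algorithm stops after finitely many steps. The nontrivial facet-defining inequalities of $\operatorname{conv}(P_I)$ are the wedge cuts, together with one split cut if the algorithm stops at the first instruction. Moreover, $k_2+k_3-3\le k\le k_2+k_3-1$.*

A *run* is a maximal sequence of consecutive wedge steps with the same sign $\epsilon(d^j)$. All steps of a run have the same pivot. If step $j$ is not in the first run, we denote by $h(j)$ the last step of the preceding run.

**Lemma 2** *The wedge steps have the following properties.*

(i) *$t(d^j)>\max\{t(v^j),t(w^j)\}$, $\ t(d^{j+1})>t(d^j)$ and $t(d^{j+2})\ge2t(d^j)$.*

(ii) *$1/D\le y_j<1/t(d^j)$.*

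(iii) *If $z\in\mathbb Z^2$ satisfies $0\le t(z)\le t(d^j)$ and $0\le\epsilon(d^j)\bar u(z)\le\delta(d^j)$, then $z\in\{0,d^j\}$.*

(iv) *If $h=h(j)$, then $\delta(d^j)\le y_h$ and $\pi_{d^h}(v^j-v^h)=1$.*

*Proof* (i) We use induction, starting from $t(d^1)=1$. Let $w'$ be the point created at step $j$, so that $t(w')\ge t(d^j)>t(v^j)$. The determinant condition gives $d^{j+1}=d^j+\lambda'(w'-v^j)$ for some integer $\lambda'$. The maximality of $\lambda$ forces $\lambda'\ge1$. Therefore

$$t(d^{j+1})\ge t(d^j)+t(w')-t(v^j)>t(w'),$$

which proves the first two claims. At the point created at step $j+1$, the value of $t$ is at least $t(v^j)+t(d^{j+1})\ge t(d^j)+t(w')\ge2t(d^j)$. By the first claim, $t(d^{j+2})$ is larger still.

(ii) The number $y_j$ is a positive multiple of $1/D$. By (2) and (3),

$$1=\delta(d^j)\bigl(t(w^j)-t(v^j)\bigr)+t(d^j)|u(w^j)|+t(d^j)y_j .$$

The first two terms have a positive sum, by (i) and (3).

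(iii) The lifts of $w^j+z$ and $w^j+d^j-z$ exist and have $\sigma_{d^j}=0$. Applying the wedge cut to both gives $\pi_{d^j}(z)=0$. Since $d^j$ is primitive, the claim follows.

(iv) We have $w^{h+1}=v^h$, and $|u(w^j)|$ decreases along a run. Also, $v^j\in w^h+\mathbb Zd^h$. Both claims now follow from (3). □

We call $(d,d')$ an *opposed basis* if $d,d'\in\mathbb Z^2$ have opposite signs, $t(d)>0$, $t(d')\ge0$ and $t(d)\delta(d')+t(d')\delta(d)=1$. In that case, $\pi_d(d')=\pi_{d'}(d)=1$. Writing $\Pi=\pi_d(x-p)$ and $\Pi'=\pi_{d'}(x-p)$, we get $x-p=\Pi'd+\Pi d'$. Hence, on $Q^0$,

$$t(x)-t(p)=t(d)\Pi'+t(d')\Pi,\qquad\sigma_d=\sigma_{d'}+\epsilon(d)u(p)+\delta(d)\Pi'-\delta(d')\Pi .\tag{4}$$

## 3 Counting the vertices of the knapsacks

By Proposition 1, counting facets amounts to counting vertices. For an integer $n\ge0$, let

$$\omega(n)=\min\{\delta(z):z\in\mathbb Z^2\setminus\{0\},\ |t(z)|\le n\}.$$

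Thus $\omega(0)=1$ and $\omega(n)=\min_{1\le q\le n}\|q\rho\|$ for $n\ge1$, where $\|\cdot\|$ is the distance to the nearest integer. In the next proposition, necessity is the reflection argument of [13,14]. In the plane, it has an easy converse.

**Proposition 3** *For $i\in\{2,3\}$, a point $x\in K_i$ is a vertex of $\operatorname{conv}(K_i)$ if and only if $|u(x)|<\omega(t(x))$.*

*Proof* We take $i=2$, the other case being symmetric. If $u(x)\ge\omega(t(x))$, then $x\pm z\in K_2$ for some $z\ne0$, so $x$ is not a vertex.

Otherwise, there exist $T>t(x)$ and $U>u(x)$ such that no nonzero integer vector satisfies $|t(z)|\le T$ and $|\bar u(z)|\le U$. Let $x+z\in K_2$ with $z\ne0$. Then $t(z)/T$ and $\bar u(z)/U$ both exceed $-1$, and one of them exceeds $1$. Therefore $x$ is the unique minimizer of $t/T+u/U$ over $K_2$. □

We now recall some facts on continued fractions [17]. Let $\rho=[0;a_1,\dots,a_m]$ with $a_m\ge2$, or $m=0$ if $\rho=0$. Note that $m=O(\ln D)$. Define $c^{-1}=(1,0)$, $c^0=(0,1)$ and $c^{i+1}=c^{i-1}+a_{i+1}c^i$, and let $q_i=t(c^i)$ and $\delta_i=\delta(c^i)$. For $0\le i<m$, the pair $(c^i,c^{i-1})$ is an opposed basis, and

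$$\delta_{i-1}=a_{i+1}\delta_i+\delta_{i+1},\qquad\frac1{2q_{i+1}}\le\delta_i\le\frac1{q_{i+1}},\qquad q_{i+1}\ge2q_{i-1}.\tag{5}$$

Furthermore, $\omega(n)=\delta_i$ for $q_i\le n<q_{i+1}$, and $\omega(n)=0$ for $n\ge q_m$. We also use the following standard fact.

(E) As $n$ ranges over any $q_i$ consecutive integers, the number of points $n\rho$ in an arc $I$ of $\mathbb R/\mathbb Z$ differs from $q_i|I|$ by at most two.

Indeed, after a rotation, these points are obtained by moving $q_i$ equally spaced points in one direction, each by less than $1/q_i$.

**Theorem 4** *Fix $\rho$, and let $\phi$ be uniform in $\{0,\frac1D,\dots,\frac{D-1}D\}$. Then $k_2$ and $k_3$ both have mean*

$$M(\rho)=\sum_{n=0}^{D-1}\omega(n)$$

*and variance at most $13m$. Both are always at most $m+1$.*

*Proof* By Proposition 3, $k_3$ is the number of $n\ge0$ for which the fractional part of $\phi+n\rho$ is less than $\omega(n)$. The same holds for $k_2$ with $-\phi-n\rho$, so we only treat $k_3$. Since $\omega(n)$ is a multiple of $1/D$, the $n$th event has probability $\omega(n)$. This gives the mean.

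For $0\le i<m$, let $E_i\subseteq\mathbb R/\mathbb Z$ be the union of the arcs $[0,\delta_i)-n\rho$ with $q_i\le n<q_{i+1}$. These arcs are disjoint, because $\|n\rho\|\ge\delta_i$ for $0<n<q_{i+1}$. Hence

$$k_3=1+\sum_{i=0}^{m-1}\mathbf 1[\phi\in E_i].$$

All endpoints are multiples of $1/D$, so probabilities coincide with Lebesgue measures. The arcs of $n$ and $n+q_i$ are adjacent, so $E_i$ is a disjoint union of at most $q_i$ arcs.

Let $j>i$, and let $I$ be an arc. The range $q_j\le n<q_{j+1}$ splits into $a_{j+1}-1$ blocks of length $q_j$ and one block of length $q_{j-1}$. We apply (E) to each block and to the arc $y-I$, and integrate over $y\in[0,\delta_j)$. This yields

$$\bigl|\,|E_j\cap I|-|E_j|\,|I|\,\bigr|\le2a_{j+1}\delta_j\le2/q_j .$$

The covariance of the $i$th and $j$th indicators is therefore at most $2q_i/q_j$. By (5), $\sum_{j>i}q_i/q_j\le3$, and the variance is at most $m+12m$. □

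**Theorem 5** *Let $\phi$ and $\rho$ be independent and uniform in $\{0,\frac1D,\dots,\frac{D-1}D\}$. As $D\to\infty$, the ratio $k/\ln D$ tends to $\vartheta=12\ln2/\pi^2$, in probability and in mean.*

*Proof* By Proposition 1, Theorem 4 and Chebyshev's inequality, $(k-2M(\rho))/\ln D$ tends to zero in probability. Proposition 17 in Appendix A shows that $M(\rho)/\ln D$ tends to $\vartheta/2$ in probability. Convergence in mean follows because $k\le2m+1=O(\ln D)$. □

## 4 Upper bound on the split rank

In this section, we construct a short derivation of each wedge cut. We use three kinds of steps, each consisting of one split cut. The first reduces a wedge cut to a weakened copy of an earlier one.

**Lemma 6** *A wedge cut from the first run has split rank at most one. For any other wedge step $j$, with $h=h(j)$, the rank of the wedge cut is at most one plus the rank of $W(v^h,d^h,\delta(d^j))$.*

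*Proof* Let $d=d^j$ and $e(x)=1-\pi_d(x-v^j)$, so that the cut is $\sigma_d\ge y_je(x)$. Let $Q=Q^0$ in the first case. In the second case, let $Q$ be a closure $Q^r$ that satisfies $W(v^h,d^h,\delta(d))$. We use the split $e\le0$ or $e\ge1$. The cut is trivial where $e\le0$.

Consider a point of $Q$ with $e=1$. Then $x=v^j+\xi d$ for some $\xi\in\mathbb R$, and

$$\sigma_d=\sigma'_d+y_j+\xi\delta(d).$$

We claim that $\sigma_d\ge y_j$. This is clear if $\xi\ge0$, which always holds in the first run, where $t(v^j)=0$. Suppose that $\xi<0$. Since $d^h$ and $d$ have opposite signs, $\sigma'_d=\sigma_{d^h}$, and $\pi_{d^h}(d)$ is a positive integer by (2). Lemma 2(iv) then gives $\sigma'_d\ge\delta(d)\,|\xi|\,\pi_{d^h}(d)\ge\delta(d)|\xi|$, which proves the claim.

Finally, join any point of $Q$ with $e>1$ to the lift of $w^j$, at which $e=\sigma_d=0$. Applying the claim where this segment crosses $e=1$ shows that the point satisfies the cut. □

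In the next two lemmas, $p$ is an integer point with $t(p)=-n\le-1$. The first is a form of the rounding recursion behind the $n$-step MIR inequalities [9,18] and [12, Theorem 16].

**Lemma 7** *Let $(d,d')$ be an opposed basis. Suppose that $0\le\kappa\le\delta(d')$, $\ 0\le\kappa'\le\delta(d)$ and $\kappa\le\kappa'+\epsilon(d)u(p)$. Then the rank of $W(p,d,\kappa)$ is at most one plus the rank of $W(p,d',\kappa')$.*

*Proof* In the notation of (4), we use the split $\Pi\le0$ or $\Pi\ge1$. The second side is trivial. On the first side, (4) gives $\Pi'\ge0$. Together with $\sigma_{d'}\ge\kappa'(1-\Pi')$, it also gives

$$\sigma_d\ge\kappa'+\epsilon(d)u(p)+(\delta(d)-\kappa')\Pi'-\delta(d')\Pi\ge\kappa(1-\Pi).\qquad\square$$

The second lemma lets us skip many of these roundings at once, at the price of a factor of four in $\kappa$.

**Lemma 8** *Let $d,d'\in\mathbb Z^2$ satisfy $\delta(d),\delta(d')>0$ and $0\le t(d')<t(d)$. Let $\kappa>0$ satisfy $|u(p)|\le\kappa\le1/(16t(d))$, and let $T=2\kappa\,t(d)/\delta(d)$.*

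(i) *If $T\le n$, then $W(p,d,\kappa)$ has rank at most one.*

(ii) *If $\delta(d')\le1/(4T)$, then the rank of $W(p,d,\kappa)$ is at most one plus the rank of $W(p,d',4\kappa)$.*

*Proof* We use the same split. Consider a point of $Q^0$ with $\Pi=\pi_d(x-p)\le0$ that violates $W(p,d,\kappa)$. Let $\tau=t(x-p)\ge n$ and $\tilde u=\epsilon(d)\bar u(x-p)$. By (2), $\tilde u=(\delta(d)\tau+|\Pi|)/t(d)$. Since

$$\sigma'_d+\epsilon(d)u(p)+\tilde u=\sigma_d<\kappa(1+|\Pi|),$$

we obtain

$$\sigma'_d+\frac{\delta(d)}{t(d)}\,\tau+\frac{|\Pi|}{2t(d)}<2\kappa .$$

In particular $\tau<T$, so no such point exists in case (i).

We also get $\sigma'_d<2\kappa$ and $|\Pi|<\frac14$, hence $\sigma_d<2\kappa$ and $0\le\tilde u<3\kappa$. In case (ii),

$$\pi_{d'}(x-p)\le\delta(d')\tau+t(d')\tilde u<\tfrac14+\tfrac3{16}<\tfrac12 .$$

Since $s_2,s_3<2\kappa$, the point violates $W(p,d',4\kappa)$. □

We measure how well an integer point $x$ solves the equation $u(x)=0$ by

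$$\eta(x)=(|t(x)|+1)\max\{|u(x)|,1/D\}.$$

For each wedge step $h$, let $p^h=v^h-d^h$. By Lemma 2(i), $t(p^h)\le-1$.

**Theorem 9** *Let $r\ge0$ be an integer. If the $j$th wedge cut has split rank greater than $r+20$, then step $j$ is not in the first run, and $\eta(p^{h(j)})\le2^{-\gamma^r}$.*

*Proof* By Lemma 6, $h=h(j)$ exists. Let $p=p^h$, $n=-t(p)$, $z^0=d^h$ and $\kappa_0=\delta(d^j)$. By the same lemma, $W(p,z^0,\kappa_0)$ has rank greater than $r+19$.

*First, we construct a sequence of opposed bases.* We write $t_i=t(z^i)$ and $\Delta_i=\delta(z^i)$. Let $z^1$ be the integer vector with $\pi_{z^0}(z^1)=1$ and $0\le t_1<t_0$. Then

$$\epsilon(z^0)\bar u(z^1)=(\Delta_0t_1-1)/t_0<\Delta_0,$$

so this number is negative by Lemma 2(iii). Thus $z^1$ has the same sign as $d^j$. Since $t_1<t(d^j)$, Lemma 2(iii) applied to step $j$ gives $\kappa_0<\Delta_1$.

Now let $z^{i+1}=z^{i-1}-\lfloor t_{i-1}/t_i\rfloor z^i$, until an index $\ell$ with $t_\ell=0$ is reached. Each pair $(z^i,z^{i+1})$ is an opposed basis, and

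$$\Delta_{i+1}\ge\Delta_i+\Delta_{i-1},\qquad t_i\Delta_{i+1}\le1 .\tag{6}$$

For any $\kappa\geq 0$, the inequality $W(p,z^\ell,\kappa)$ has rank zero, because $\pi_{z^\ell}(x-p)=t(x)+n\ge1$ on $Q^0$.

*Next, we apply Lemma 7.* Let $\kappa_1=\kappa_0-\epsilon(z^0)u(p)=\kappa_0-y_h+\Delta_0$. By Lemma 2(iv), $\kappa_1\le\Delta_0$. If $\kappa_1\le0$, then Lemma 7 with $\kappa'=0$ shows that $W(p,z^0,\kappa_0)$ has rank at most one. Hence $\kappa_1>0$.

Define $\kappa_{i+2}=\kappa_i$ for $i\ge0$. By (6), $\kappa_0\le\Delta_i$ for odd $i$, and $\kappa_1\le\Delta_i$ for even $i$. Lemma 7 therefore derives $W(p,z^i,\kappa_i)$ from $W(p,z^{i+1},\kappa_{i+1})$ for every $i<\ell$. It follows that $\ell>18$ and that $W(p,z^{18},K)$ has rank greater than $r+1$, where $K=\max\{\kappa_0,\kappa_1\}$. Note that

$$\max\{|u(p)|,1/D\}\le K\le\Delta_2\le2^{-8}\Delta_{18}.\tag{7}$$

*Finally, we apply Lemma 8.* Let $i_0=18$ and $K_\nu=4^\nu K$. Given $i_\nu$, let $T_\nu=2K_\nu t_{i_\nu}/\Delta_{i_\nu}$, and stop if $i_\nu=\ell$ or $T_\nu\le n$. Otherwise, let $i_{\nu+1}$ be the largest index $i\le\ell$ with $\Delta_i\le1/(4T_\nu)$. Whenever $i_\nu<\ell$, put

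$$\xi_\nu=\frac{\Delta_{i_\nu}}{32K_\nu},\qquad\zeta_\nu=\frac{\Delta_{i_\nu+1}}{128K_\nu}.$$

We claim that

$$\log_2\xi_\nu\ge\gamma^{\nu-1}\qquad\text{and}\qquad\log_2\zeta_\nu\ge\gamma^\nu .\tag{8}$$

This holds for $\nu=0$ by (7). Assume that it holds for $\nu$, and that the process continues. By (6),

$$\frac1{4T_\nu}\ge\frac{\Delta_{i_\nu}\Delta_{i_\nu+1}}{8K_\nu}\ge\Delta_{i_\nu+1},\tag{9}$$

so $i_{\nu+1}$ exists and exceeds $i_\nu$. If $i_{\nu+1}<\ell$, this gives $\xi_{\nu+1}\ge\zeta_\nu$. The maximality of $i_{\nu+1}$ and (9) give $\zeta_{\nu+1}\ge\xi_\nu\zeta_\nu$. Since $\gamma^2=\gamma+1$, this proves (8).

By (6) and (8), we have $16K_\nu t_{i_\nu}\le1$. Lemma 8(ii) thus derives $W(p,z^{i_\nu},K_\nu)$ from $W(p,z^{i_{\nu+1}},K_{\nu+1})$. When the process stops, the current inequality has rank at most one. It therefore cannot stop at any $\nu\le r$. Using (9), we get

$$n<T_r\le\frac{2K_r}{\Delta_{i_r}\Delta_{i_r+1}}=\frac1{2048K_r\xi_r\zeta_r}.$$

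We conclude from (7) and (8) that $\eta(p)\le2nK\le2^{-\gamma^r}$. □

Since $\eta\ge1/D$, Theorem 9 bounds the rank by $\log_\gamma\log_2D+21$ for all data. For random $\phi$, points with small $\eta$ are rare, and much more is true.

**Theorem 10** *Fix $\rho$, and let $\phi$ be uniform in $\{0,\frac1D,\dots,\frac{D-1}D\}$. For every integer $r\ge0$,*

$$\mathbb P(N_{r+20}>0)\le6\cdot2^{-\gamma^r}(1+\ln D)\qquad\text{and}\qquad\mathbb E\,N_{r+20}=O\bigl(2^{-\gamma^r/2}\ln D\bigr),$$

*where the implied constant is absolute.*

*Proof* Let $0<\xi\le1$. An integer point with $\eta(x)\le\xi$ and $t(x)=t$ can only exist if $\xi'=\xi/(|t|+1)$ is at least $1/D$. In that case, the expected number of such points is at most $(2\xi'D+1)/D\le3\xi'$. Summing over $t$, we obtain

$$\mathbb E\,\bigl|\{x\in\mathbb Z^2:\eta(x)\le\xi\}\bigr|\le6\xi(1+\ln D).\tag{10}$$

Together with Theorem 9, this proves the first bound.

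For the second, we bound the number of cuts associated with one integer point. Let $L(\xi)=2+2\log_2(1/\xi)$. By Lemma 2(i), an interval $[X,X/\xi]$ contains at most $L(\xi)$ of the numbers $t(d^j)$.

If $v$ is the pivot of step $j$, then $t(v)+1\le t(d^j)<(t(v)+1)/\eta(v)$, by Lemma 2(i) and (ii). Hence a run with pivot $v$ has at most $L(\eta(v))$ steps.

Now let $p$ be an integer point with $t(p)=-n\le-1$ and $\eta(p)\le1$. Consider the steps $g$ that end a run and satisfy $p^g=p$. Each of them has $t(d^g)\ge n$. For each of them except the first, we therefore have $t(d^{h(g)})\ge n$. Moreover, $|u(p)|=|y_g-\delta(d^g)|$, so Lemma 2 gives

$$\max\{|u(p)|,1/D\}\le\max\{y_g,\,y_{h(g)}\}<1/t(d^{h(g)}).$$

Thus $t(d^{h(g)})\in[n,2n/\eta(p)]$. Distinct steps $g$ have distinct $h(g)$, so there are at most $L(\eta(p))+3$ such steps.

Let $\xi=2^{-\gamma^r}$. A cut counted by $N_{r+20}$ either has a pivot with $\eta(v)\le\xi$, or belongs to a run of at most $L(\xi)$ steps. By Theorem 9, the step $g$ that precedes such a run has $\eta(p^g)\le\xi$. Therefore

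$$N_{r+20}\le(1+L(\xi))\sum_{x:\ \eta(x)\le\xi}\bigl(L(\eta(x))+3\bigr).$$

We split the sum into the ranges $2^{-i-1}\xi<\eta(x)\le2^{-i}\xi$ and apply (10) to each. This yields $\mathbb E\,N_{r+20}=O(\xi L(\xi)^2\ln D)=O(\sqrt\xi\,\ln D)$. □

## 5 Lower bound on the split rank

As in [7], we prove lower bounds by exhibiting points that survive several rounds of split cuts. We work in the space of the $s$ variables. There, the recession cone of $\operatorname{conv}(P_I)$ is $\mathbb R^3_+$, so every valid inequality $\alpha^Ts\ge\alpha_0$ has $\alpha\ge0$. In particular, $Q^r+\mathbb R^3_+=Q^r$.

Let $p$ be an integer point with $t(p)=-n\le-1$. For $T\ge n$ and $U\ge0$, define

$$s(T,U)=\bigl(T-n,\ U+u(p)^+,\ U+u(p)^-\bigr).$$

At this point, $t(x-p)=T$ and $\bar u(x-p)=0$.

**Lemma 11** *Let $c\in\mathbb Z^2$, with $q=t(c)\ge1$ and $\delta=\delta(c)$. If $s(T,U)\in Q^r$, then $s(T+2q,\ U+T\delta/q)\in Q^{r+1}$.*

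*Proof* Let $V=T\delta/q$. The box with opposite corners $s(T,U)$ and $s(T+2q,U+V)$ is contained in $Q^r$. Its projection on the $x$ variables is the rectangle

$$T\le t(x-p)\le T+2q,\qquad|\bar u(x-p)|\le V .$$

We claim that no open split contains this rectangle. Suppose that $g_0<g^T(x-p)<g_0+1$ holds on it, with $g$ and $g_0$ integral. Write $g^Tz=\lambda\,t(z)+\lambda'\bar u(z)$.

The function $g^T(x-p)$ does not vanish on the side $t(x-p)=T$. Hence $|\lambda|T>|\lambda'|V$, that is, $|\lambda|q>|\lambda'|\delta$. It follows that $g^Tc=\lambda q\pm\lambda'\delta$ is a nonzero integer of absolute value less than $2|\lambda|q$. Then $g^Tx$ varies by $2|\lambda|q>1$ along the rectangle, which is a contradiction.

Consequently, every split cut for $Q^r$ is satisfied by some point of the box. Since its coefficients are nonnegative, it is also satisfied by the upper corner. □

We apply Lemma 11 to consecutive vectors $c^i$. To keep $U$ small, we ask the partial quotients to follow a prescribed pattern. Let $A_0=16$, $A_1=32$ and $A_{i+1}=4A_iA_{i-1}$. By induction,

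$$A_i=2^{i+4}\prod_{l=0}^{i-2}(2A_l),\qquad\log_2(4A_i)\le6\gamma^i,\qquad\Lambda_r:=\prod_{i=0}^r(4A_i)\le2^{16\gamma^r}.\tag{11}$$

**Proposition 12** *Let $r\ge1$, $b\ge0$ and $J=b+r<m$. Suppose that $(a_{b+1},\dots,a_{J+1})=(A_r,\dots,A_0)$, and that $\|n\rho-\phi\|\le\delta_J/4$ for some integer $1\le n\le q_b$. Then $\operatorname{conv}(P_I)$ has a facet of split rank greater than $r$. This facet meets the plane $\sigma_{c^J}=0$ in a segment whose projection on the $x$ variables is parallel to $c^J$.*

*Proof* Choose $p\in\mathbb Z^2$ with $t(p)=-n$ and $|u(p)|\le\delta_J/4$. Let $d=c^J$, $d'=c^{J-1}$ and $\kappa=\delta_J+\epsilon(d)u(p)$. Then $\frac34\delta_J\le\kappa\le\frac54\delta_J<\delta_{J-1}$.

First, we show that $W(p,d,\kappa)$ defines a facet. At a point of $P_I$ with $\Pi\le0$, the first identity in (4) gives $\Pi'\ge1$. The second then gives $\sigma_d\ge\kappa-\delta_{J-1}\Pi\ge\kappa(1-\Pi)$. So the inequality is valid. It is tight at the lifts of $p+d$, $p+d'$ and $p+d'+d$. These lifts exist because $n\le q_{J-1}$, and they are affinely independent. The last two have $\sigma_d=0$, which proves the statement about the segment.

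Next, we start from $s(n,0)\in Q^0$ and apply Lemma 11 with $c^{b+1},\dots,c^J$ in turn. By induction, the value of $T$ after using $c^l$ is at most $3q_l$. We obtain a point $s(T,U)\in Q^r$ with

$$T\le3q_J,\qquad U\le\sum_{l=b+1}^J\frac{3q_{l-1}\delta_l}{q_l}\le3\sum_{l=b+1}^J\frac{\delta_l}{a_l}.$$

By (5), $\delta_{l-1}\le2a_{l+1}\delta_l$. For $l=J+1-i$, this and (11) give

$$\frac{\delta_l}{a_l}\le\frac{\delta_J}{A_i}\prod_{l'=0}^{i-2}(2A_{l'})=2^{-i-4}\delta_J .$$

Hence $U\le\frac3{16}\delta_J$. At the point $s(T,U)$, we therefore have

$$\sigma_d\le U+|u(p)|\le\tfrac7{16}\delta_J,\qquad\Pi=\delta_JT\le\frac3{a_{J+1}}=\frac3{16}.$$

Since $\frac7{16}<\frac34\cdot\frac{13}{16}$, this point violates $W(p,d,\kappa)$. □

It remains to show that a random row contains many copies of this configuration.

**Theorem 13** *Let $\phi$ and $\rho$ be independent and uniform in $\{0,\frac1D,\dots,\frac{D-1}D\}$. With high probability,*

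$$N_r\ge e^{-41\gamma^r}\ln D\qquad\text{for all integers }1\le r\le\log_\gamma\ln\ln D-9 .$$

*Proof* Let $\phi^*$ and $\rho^*$ be independent and uniform in $[0,1)$. We take $\phi=\lfloor D\phi^*\rfloor/D$ and $\rho=\lfloor D\rho^*\rfloor/D$. Let $N=\lfloor0.3\,\vartheta\ln D\rfloor$, which is at least $\frac14\ln D$ for large $D$. Let $\mathcal E$ be the event that $\rho$ and $\rho^*$ share their first $N$ partial quotients and that $q_N\le D^{1/3}$. By Lemma 16 in Appendix A, $\mathcal E$ holds with high probability.

Fix $r$ in the stated range, and let $\Lambda=\Lambda_r$. Since $\gamma^9>76$, we have $\Lambda^3\le e^{34\gamma^r}\le(\ln D)^{1/2}$. Consider the positive multiples $b$ of $6r+20$ with $b+6r+20\le N$. For large $D$, their number $B$ is at least $\ln D/(5(6r+20))$.

*First, we choose $\rho^*$.* Call $b$ *good* if the partial quotients of $\rho^*$ in positions $b+1,\dots,b+r+1$ are $A_r,\dots,A_0$. Given the earlier partial quotients, this has probability at least $\prod_i(3A_i^2)^{-1}\ge\Lambda^{-2}$, by fact (M3) of Appendix A. The number $G$ of good indices thus dominates a binomial variable with parameters $B$ and $\Lambda^{-2}$. By Chebyshev's inequality, $G\ge B/(2\Lambda^2)$, except with probability $O(\Lambda^2/B)$.

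*Next, we choose $\phi^*$.* Fix $\rho^*$ such that $\mathcal E$ holds. Let $b$ be good, and let $J=b+r$. By (5),

$$\delta_J\ge\frac1{2q_{J+1}}\ge\max\left\{\frac1{q_b\Lambda},\ \frac8D\right\}$$

for large $D$. Proposition 12 therefore applies as soon as

$$\|n\rho-\phi^*\|\le\frac1{8q_b\Lambda}\qquad\text{for some }1\le n\le q_b .\tag{12}$$

Let $g$ be the integer with $q_b/6<2^g\le q_b/3$. By (E), every dyadic interval of length $2^{-g}$ contains a point $n\rho$ modulo one, with $1\le n\le q_b$. Condition (12) holds throughout the dyadic subinterval of length $2^{-g}/(64\Lambda)$ containing that point. In other words, whatever the first $g$ binary digits of $\phi^*$ are, one prescribed choice of the next $\log_2(64\Lambda)$ digits guarantees (12).

These ranges of digits are disjoint for distinct good indices. Indeed, if $b'>b$ is also good, then $b'\ge J+1+(5r+19)$. Hence

$$q_{b'}\ge2^{2r+9}q_{J+1}\ge128\Lambda q_b,\qquad\text{and so}\qquad64\Lambda\,2^g\le q_{b'}/6 .$$

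The number of good indices for which the prescribed digits occur is thus binomial, with parameters $G$ and $1/(64\Lambda)$.

The indices $J$ all have the same parity, so the planes $\sigma_{c^J}=0$ coincide, while the vectors $c^J$ are pairwise non-parallel. The facets given by Proposition 12 are therefore distinct. We apply Chebyshev's inequality once more. On $\mathcal E$, except with probability $O(\Lambda^3/B)$,

$$N_r\ge\frac B{256\Lambda^3}\ge\frac{\ln D}{1280(6r+20)e^{34\gamma^r}}\ge e^{-41\gamma^r}\ln D .$$

Each exceptional probability is $O(r(\ln D)^{-1/2})$, so their sum over all admissible $r$ tends to zero. □

**Corollary 14** *In the setting of Theorem 13, with high probability, the split rank of $\operatorname{conv}(P_I)$ lies between $\log_\gamma\ln\ln D-9$ and $\log_\gamma\ln\ln D+22$. The expected sum of the split ranks of all its facets is $O(\ln D)$.*

*Proof* The lower bound follows from Theorem 13 with the largest admissible $r$. For the upper bound, take $r=\lceil\log_\gamma\ln\ln D\rceil+1$ in Theorem 10. Then $2^{-\gamma^r}\le(\ln D)^{-\gamma\ln2}$, and $\gamma\ln2>1$.

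Finally, the sum of the ranks is $\sum_{r\ge0}N_r$. Its first twenty terms are at most $k=O(\ln D)$, and Theorem 10 bounds the expectation of the rest. □

In view of Theorem 5, the average wedge cut has rank $O(1)$. The bound of [12], averaged over the same cuts, is of order $\ln D$.

## 6 Lifted wedge cuts

In practice, a row has further integral non-basic variables. Let $P_I^+$ be obtained from (1) by adding terms $\mu_iz_i$ to the first equation, with $\mu_i\in\mathbb Q$ and $z_i\in\mathbb Z_+$. Let $\alpha^Ts\ge1$ be a nontrivial facet-defining inequality for $\operatorname{conv}(P_I)$. For vectors $g^i\in\mathbb Z\times\mathbb Z_+$, define

$$f^i=(\mu_i,0)+g^i,\qquad\lambda^i=\bigl(t(f^i),\ \bar u(f^i)^+,\ \bar u(f^i)^-\bigr),$$

and consider the inequality

$$\alpha^Ts+\sum_i(\alpha^T\lambda^i)\,z_i\ge1 .\tag{13}$$

Choosing each $g^i$ to minimize $\alpha^T\lambda^i$ gives the trivial lifting used in [12, Sect. 5].

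**Proposition 15** *For any choice of the vectors $g^i$, the split rank of (13) for $P_I^+$ equals the split rank of $\alpha^Ts\ge1$ for $P_I$.*

*Proof* Suppose that an affine map sends one linear relaxation into another, and that the integer variables of the image are integer combinations of those of the source. Then split cuts pull back to split cuts. By induction, the map sends each split closure into the corresponding one.

Both $(x,s)\mapsto(x,s,0)$ and

$$(x,s,z)\mapsto\Bigl(x+\sum_ig^iz_i,\ s+\sum_i\lambda^iz_i\Bigr)$$

are maps of this kind. The first pulls (13) back to $\alpha^Ts\ge1$, and the second pulls $\alpha^Ts\ge1$ back to (13). □

Theorems 10 and 13 therefore also count lifted wedge cuts by their split rank, whatever the additional columns are.

## 7 Conclusion

We have shown that the number of wedge cuts and their split rank behave very differently on uniformly random rows. The number of cuts grows like the length of the Euclidean algorithm, with the same constant. The split rank grows like a triple logarithm, and we determined it up to an additive constant. The difference arises because a wedge cut needs many rounds only in the presence of an unusually accurate near-solution with $s_1<0$.

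Our bounds on the number of cuts of rank above $r$ agree only up to the constant in the exponent. We do not know whether the proportion $N_r/k$ converges for every fixed $r$.

## A Continued fractions of random rational numbers

For a continued fraction $[0;a_1,a_2,\dots]$, let

$$X_i=[0;a_{i+1},a_{i+2},\dots],\qquad Y_i=[0;a_i,\dots,a_1].$$

Let $\rho^*$ be uniform in $[0,1)$, and let $\rho=\lfloor D\rho^*\rfloor/D$. Starred symbols refer to $\rho^*$. We use three classical facts [8,16,17].

(M1) Almost surely, $(\ln q_i^*)/i\to1/\vartheta$.

(M2) Almost surely, the sequence $(X_i^*,Y_i^*)$ is equidistributed in $[0,1]^2$ with respect to the density $1/(\ln2\,(1+XY)^2)$.

(M3) For every integer $a\ge1$, we have $\mathbb P(a^*_{i+1}=a\mid a_1^*,\dots,a_i^*)\ge1/(3a^2)$.

**Lemma 16** *Fix $0<\beta<\frac12$, and let $N=\lfloor\beta\vartheta\ln D\rfloor$. With high probability, $q_N^*=D^{\beta+o(1)}$, and both continued fraction expansions of $\rho$ begin with $a_1^*,\dots,a_N^*$ and have more than $N$ terms.*

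*Proof* The first claim is (M1). The numbers whose expansion begins with $a_1^*,\dots,a_N^*$ form an interval whose endpoints have denominators at most $2q_N^*$. Fix $\beta<\beta'<\frac12$. The probability that $\rho^*$ is within $1/D$ of a fraction with denominator at most $D^{\beta'}$ is $O(D^{2\beta'-1})$. Hence, with high probability, $\rho$ lies in the interior of that interval. □

This lemma only controls the first half of the expansion. For the second half, we use the reversal symmetry that also underlies [15].

**Proposition 17** *As $D\to\infty$, the ratio $M(\rho)/\ln D$ tends to $\vartheta/2$ in probability.*

*Proof* Let $H(X,Y)=(1-Y)/(1+XY)$. We have $X_i=\delta_i/\delta_{i-1}$, $Y_i=q_{i-1}/q_i$ and $q_i\delta_{i-1}+q_{i-1}\delta_i=1$. Therefore

$$M(\rho)=1+\sum_{i=1}^m(q_i-q_{i-1})\delta_{i-1}=1+\sum_{i=1}^mH(X_i,Y_i).$$

The function $H$ is Lipschitz and takes values in $[0,1]$. For the density in (M2), both $H(X,Y)$ and $H(Y,X)$ have mean

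$$\frac1{\ln2}\int_0^1\frac{(1-Y)(2+Y)}{2(1+Y)^2}\,dY=\frac12 .$$

Fix a small $\varepsilon>0$, and take $\beta=\frac12-3\varepsilon$ in Lemma 16. When the conclusion of that lemma holds, $Y_i=Y_i^*$ and $|X_i-X_i^*|=O(2^{i-N})$ for $i\le N$. By (M2), all but $o(D)$ values of $\rho$ are therefore *regular*, in the following sense:

- both expansions have more than $N$ terms, and they agree on the first $N$;
- $|\ln q_N-\beta\ln D|\le\varepsilon\ln D$;
- the sums $\sum_{i=1}^NH(X_i,Y_i)$ and $\sum_{i=1}^NH(Y_i,X_i)$ are within $\varepsilon\ln D$ of $N/2$.

Let $\rho'=[0;a_m,\dots,a_1]=q_{m-1}/q_m$, and let primed symbols refer to $\rho'$. This number is again a multiple of $1/D$. The map $\rho\mapsto\rho'$ is at most two-to-one, because a rational number has two expansions. So, with high probability, both $\rho$ and $\rho'$ are regular. Also, $q_m\ge D^{1-\varepsilon}$ with high probability, because $q_m$ divides $D$ and $D$ has $D^{o(1)}$ divisors.

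The denominator of a continued fraction is invariant under reversal. When the expansion is cut into two pieces, the denominator lies between the product of their denominators and twice that product. If $m\le2N$, this gives $q_m\le2q_Nq'_N\le2D^{1-4\varepsilon}$, a contradiction for large $D$. Hence $m>2N$, and

$$D\ge q_m\ge q_Nq'_N\,2^{(m-2N-1)/2}.$$

It follows that $m-2N=O(\varepsilon\ln D)$.

Finally, $(X_{m-i},Y_{m-i})=(Y'_i,X'_i)$. The terms of $M(\rho)$ with indices $1,\dots,N$, and those with indices $m-N,\dots,m-1$, therefore each contribute $N/2+O(\varepsilon\ln D)$. The remaining terms contribute $O(\varepsilon\ln D)$. Thus $M(\rho)=(\vartheta/2+O(\varepsilon))\ln D$ with high probability, and $\varepsilon$ was arbitrary. □
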